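# Greedy Search and the Quadratic Time Barrier in High-dimensional Quadratic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sparse linear discriminant rule can be learned by greedy search in time linear in the dimension $p$. Yang, Lin and Li asked for an efficient algorithm when the two classes have different covariances. We give a closed-form greedy search for this quadratic discriminant analysis (QDA) problem. Apart from one screening step, its cost is linear in $p$. In ultra-high dimensions it attains the nearly minimax error rate of convex programming in $o(p^2)$ operations. With more samples, the dependence on $p$ falls to $p^{1.59}$. Our main theorem identifies what limits the speed at the optimal sample size. We prove that an $s$-sparse QDA rule can be learned from $O(s\log p)$ samples in truly subquadratic time if and only if an entire covariance matrix can be estimated entrywise at the usual rate in such time. Both are possible if and only if the closest pair of random binary vectors can be found in such time, which is an open problem in the theory of algorithms. The equivalence is unconditional and covers classifiers of any form. We also show that improving our best exponent would improve the best known algorithm for the light bulb problem.

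*Key words and phrases:* closest pair; fine-grained complexity; greedy search; high-dimensional classification; quadratic discriminant analysis.

## 1. Introduction

When the number of features $p$ is very large, even forming a sample covariance matrix is expensive. For linear discriminant analysis (LDA), Yang, Lin and Li (2023) avoided this cost by adding features according to their increments of the Mahalanobis distance. Their search computes only a few columns of the covariance matrix, so its cost is linear in $p$. It needs the two classes to share a covariance. They left open the design of an efficient algorithm for quadratic discriminant analysis (QDA).

The statistical side of sparse QDA is well developed (Li and Shao, 2015; Fan et al., 2015; Jiang, Wang and Leng, 2018). When the Bayes rule has $s$ nonzero coefficients, Cai and Zhang (2021) obtained an excess error of order $s\log p\,(\log n)^2/n$ and a minimax lower bound of order $s\log p/n$. These methods estimate $p\times p$ matrices, and the program of Cai and Zhang uses steps of cost $O(p^3)$. Stepwise methods (Li and Liu, 2019) are cheaper, but they need the relevant features to be detectable one at a time. This fails when two features have the same marginal laws in both classes and are correlated in only one of them.

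We give three results for the model of Cai and Zhang (2021), with no detectability or signal strength assumption.

1. **A subquadratic algorithm.** We reduce QDA to a single screening of the marginal covariance differences, followed by a greedy search whose cost is linear in $p$. At the price of a factor $t^2$ in the error rate, the total cost is $p^{2-c\log t/\log(n/\log p)}$ times a polynomial in $n$. To our knowledge, no $o(p^2)$ algorithm was previously known for this model.

2. **An equivalence at the optimal sample size.** For constant $t$, the saving in the exponent vanishes as $n/\log p$ grows. We prove that a fixed saving is possible exactly when it is possible for covariance estimation, and exactly when it is possible for the average-case closest pair problem of Alman, Andoni and Zhang (2024).

3. **A limit with more samples.** Our exponent decreases to $2\omega/3<1.59$, where $\omega$ is the exponent of matrix multiplication. Any smaller exponent would carry over to the light bulb problem.

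Several ingredients are borrowed. The estimating equation for a difference of precision matrices is from Zhao, Cai and Li (2014). The determinant form of the intercept is from Cai and Zhang (2021), and the use of backward steps follows Zhang (2011). Our screening step is the correlation search of Valiant (2015), Karppa, Kaski and Kohonen (2018) and Alman (2019). Pensia (2024) and Iakovidis and Pensia (2026) used that search for robust sparse estimation, with enlarged sample sizes. Shwartz and Nadler (2016) gave other subquadratic methods for finding large covariances.

Reductions between statistical and combinatorial problems usually concern polynomial time and run in one direction (Berthet and Rigollet, 2013; Brennan and Bresler, 2019). Ours run in both directions and resolve the exponent two, in the spirit of Vassilevska Williams and Williams (2018).

Section 2 describes the algorithm, and Section 3 gives its error rate and cost. Section 4 contains the equivalence and the lower bound. Section 5 discusses what remains open. All proofs are in the Supplementary Materials below.

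## 2. A Greedy Search Algorithm for QDA

Let the label $Y\in\{0,1\}$ have equal prior probabilities. Class $k$ has law $N(\mu_k,\Sigma_k)$ on $\mathbb R^p$, with density $f_k$. We observe $n$ independent samples from each class. Put
$$\delta=\mu_0-\mu_1,\qquad \beta=\Sigma_1^{-1}\delta,\qquad D=\Sigma_1^{-1}-\Sigma_0^{-1},\qquad \Gamma=\Sigma_0-\Sigma_1 .$$
Let $\bar x=(1,(x-\mu_0)^T)^T$, indexed by $0,\dots,p$. Its second moment matrices in the two classes, and the difference of their inverses, are
$$A_0=\begin{pmatrix}1&0\\0&\Sigma_0\end{pmatrix},\quad A_1=\begin{pmatrix}1&-\delta^T\\-\delta&\Sigma_1+\delta\delta^T\end{pmatrix},\quad B=A_1^{-1}-A_0^{-1}=\begin{pmatrix}\delta^T\beta&\beta^T\\ \beta&D\end{pmatrix}.$$
The Bayes rule is $I(Q(x)\le0)$, where
$$Q(x)=2\log\{f_0(x)/f_1(x)\}=\bar x^TB\bar x-\log\det(I+BA_0).$$
We write $R_{Bayes}$ for its error.

The matrix $B$ solves $A_0BA_1=W$, where $W=A_0-A_1$. Call an ordered pair $(i,j)$ a *term*, and define $G_{(i,j),(k,l)}=(A_0)_{ik}(A_1)_{jl}$. If matrices are viewed as vectors indexed by terms, then $B=G^{-1}W$. This has the form of an LDA slope. Its Mahalanobis distance $W^TG^{-1}W$ equals $E(Q\mid Y=0)-E(Q\mid Y=1)$, which is twice the symmetrized Kullback–Leibler divergence. We can therefore search by Mahalanobis increments, although the Bayes error has no simple form.

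Let $\hat\mu_k$ and $\hat\Sigma_k$ be the sample means and covariances, with divisor $n$. Define $\hat\delta,\hat\Gamma,\hat A_k,\hat W,\hat G$ by substitution. Entries of these matrices are computed only when needed.

For a set $S$ of terms, let $\hat B_S$ equal $\hat G_{SS}^{-1}\hat W_S$ on $S$ and zero elsewhere. Put
$$\hat\Delta_S=\hat W_S^T\hat G_{SS}^{-1}\hat W_S,\qquad \Xi=\hat W-\hat A_0\hat B_S\hat A_1 .$$
The residual $\Xi$ vanishes on $S$. By block inversion, the gain from adding $a\notin S$ and the loss from deleting $a\in S$ are, respectively,
$$\hat\Delta_{S\cup a}-\hat\Delta_S=\frac{\Xi_a^2}{\hat G_{aa}-\hat G_{aS}\hat G_{SS}^{-1}\hat G_{Sa}},\qquad \hat\Delta_S-\hat\Delta_{S\setminus a}=\frac{(\hat B_S)_a^2}{(\hat G_{SS}^{-1})_{aa}}. \tag{2.1}$$

There are about $p^2$ terms, so we cannot scan them all. Fix a threshold $\tau$. We call $L\subset\{1,\dots,p\}$ a **$t$-screen** if $|L|\le n$ and $|\Gamma_{ij}|\le t\tau$ for all $i\notin L$ and all $j$. A screen locates the large entries of $\Gamma$. It turns out that all other large entries of $\Xi$ can be located by a scan over single features.

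> **Algorithm 1: The greedy search.** The input is $\tau$ and a screen $L$.
>
> *Initialization.* Add to $L$ the index $0$ and every $i$ with $|\hat\delta_i|\ge\tau$. Set $S=\emptyset$.
>
> *At each iteration:*
> 1. If some term of $S$ has loss at most $\tau^2/2$, delete it and start the next iteration.
> 2. Let $\mathcal A=L\cup\{i:\|\hat B_S^T\hat A_0e_i\|\ge\tau\text{ or }\|\hat B_S\hat A_1e_i\|\ge\tau\}$.
> 3. If a term in $(\mathcal A\times\mathcal A)\setminus S$ has gain at least $\tau^2$, add the one with the largest gain. Otherwise stop.

Let $\hat S$ and $\hat B$ be the final set and matrix. Put $\tilde B=(\hat B+\hat B^T)/2$ and $\hat x=(1,(x-\hat\mu_0)^T)^T$. The greedy search QDA (GS-QDA) rule is $I(\hat Q(x)\le0)$, where
$$\hat Q(x)=\hat x^T\tilde B\hat x-\log\det(I+\tilde B\hat A_0).$$
The determinant involves only the selected features.

To find a screen, we use the fact that $\hat\Gamma_{ij}=\langle u_i,v_j\rangle$ for vectors $u_i,v_j\in\mathbb R^{2n}$ read off from the centered data.

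> **Algorithm 2: Screening.** The input is $\tau$, $t\ge2$ and an integer $q$.
> 1. Put $t_1=3t/4$ and $g=\lfloor t_1^q/(C\log p)\rfloor$, for a large absolute constant $C$. If $g=0$, compute all of $\hat\Gamma$ and go to step 4. Otherwise split the features into $\lceil p/g\rceil$ groups of size at most $g$.
> 2. Draw independent signs $\sigma_i,\sigma_j'$. For all groups $I,J$, compute $\zeta_{IJ}=\sum_{i\in I,j\in J}\sigma_i\sigma_j'\hat\Gamma_{ij}^{\,q}$ by fast matrix multiplication. Flag $I\times J$ if $|\zeta_{IJ}|\ge(t_1\tau)^q$.
> 3. Repeat step 2 $\lceil C\log p\rceil$ times. Compute $\hat\Gamma$ on every flagged block.
> 4. Return the rows that contain a computed entry with $|\hat\Gamma_{ij}|>\tau$.

## 3. Theoretical Properties

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. Put
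$$\ell=n/\log p,\qquad \lambda=\ell^{-1/2}.$$
Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the constant $M$ below. We always take $p$ larger than a constant. Running time counts operations on real numbers and draws of standard random variables. An algorithm that exceeds its stated time bound is stopped.

**Condition 1.** The eigenvalues of $\Sigma_0$ and $\Sigma_1$ lie in $[1/M,M]$.

**Condition 2.** $\|D\|_F\le M$ and $\|\beta\|\le M$. Together, $D$ and $\beta$ have at most $s$ nonzero entries, where $s\ge1$.

**Condition 3.** A new observation $x$ satisfies $P(|Q(x)|\le u)\le Mu$ for all $u>0$.

These are the conditions of Cai and Zhang (2021), whose bounded density assumption implies Condition 3. Neither the covariance matrices nor their inverses need be sparse.

**Theorem 1.** *Assume Conditions 1–2. Let $\tau=C_0\lambda$ with $C_0$ sufficiently large, and let $t\ge2$. Suppose that $\varepsilon=t\tau\sqrt s$ is at most a sufficiently small constant. With probability at least $1-p^{-2}$, the following hold for every $t$-screen $L$.*

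*(a) Algorithm 1 stops after $O(n^2p+n^5)$ operations.*

*(b) $|\hat S|\le Ct^2s$ and $\|\hat B-B\|_F\le C\varepsilon$.*

*(c) $R_{GS\text{-}QDA}-R_{Bayes}\le C\varepsilon$. Under Condition 3, the bound improves to $C\varepsilon^2\log^2(1/\varepsilon)$.*

For $t=2$ we have $\varepsilon^2\asymp s\log p/n$, which gives the rates of Cai and Zhang (2021). Part (b) also gives variable selection. If every nonzero row of $B$ has norm above $2C\varepsilon$, thresholding the row norms of $\hat B$ recovers the relevant features.

Sometimes screening is cheap. If $\Gamma$ is positive or negative semidefinite, then $\Gamma_{ij}^2\le\Gamma_{ii}\Gamma_{jj}$. It then suffices to compute the at most $n$ rows and columns with $|\hat\Gamma_{ii}|>\tau$, and the whole method is linear in $p$. The next theorem covers the general case.

**Theorem 2.** *Under the assumptions of Theorem 1, Algorithm 2 returns a $t$-screen with probability at least $1-1/p$, with either of the following costs for a suitable $q$.*

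*(a) The cost is at most $n^Cp^{2-c\log t/\log\ell}$, with absolute constants $c,C$.*

*(b) Fix $\eta\in(0,1)$ and $\omega'>\omega$. If $t=\ell^{\eta/2}$ and $\ell$ is sufficiently large, the cost is at most $n^Cp^{2\omega'/(2+\eta)}$, where $C$ depends on $\eta$ and $\omega'$.*

With $t=2$, the total cost is $o(p^2)$ whenever $\log p\gg(\log n)^2$. Using $\omega<2.372$ (Vassilevska Williams et al., 2024), we obtain the following trade-off for any fixed excess error.

| Sample size | Cost, up to a polynomial in $n$ |
|---|---|
| $n\asymp s\log p$ | $p^{2-c/\log(2s)}$ |
| $n\asymp s^{1+\gamma}\log p$, for fixed $0<\gamma\le1$ | $p^{2-c\gamma}$ |
| $n\asymp s^2\log p$ | $p^{1.9}$ |
| $n\asymp s^{C}\log p$ | $p^{1.59}$ |

## 4. Limits on the Computational Cost

Two questions remain. Can the saving in the first row be made independent of $s$? Can the last row be made linear in $p$, as for LDA?

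Call an algorithm **truly subquadratic** if its cost is at most $Cn^Cp^{2-c}$, where $c,C>0$ do not depend on $n$, $p$ or $s$. A learner may return any rule $h:\mathbb R^p\to\{0,1\}$. Its cost must bound both the training time and the time to evaluate $h$ at a point.

**Theorem 3.** *The following statements are equivalent. In (a)–(c), the algorithm is required to exist for every $M$, with constants that may depend on $M$.*

*(a) **QDA at the optimal sample size.** There is a truly subquadratic learner that, given $s$ and $n\ge Cs\log p$ samples per class under Conditions 1–3, has excess error at most $0.1$ with probability at least $0.9$.*

*(b) **QDA at the nearly minimax rate.** There is a truly subquadratic learner that, given $n\ge Cs\log p$ samples per class under Conditions 1–2, satisfies the error bounds of Theorem 1(b)–(c) with $\varepsilon^2\asymp s\log p/n$, with probability at least $1-C/p$.*

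*(c) **Covariance estimation.** There is a truly subquadratic algorithm that, given $n\ge C\log p$ samples from a normal law whose covariance $\Sigma$ has eigenvalues in $[1/M,M]$, lists the nonzero entries of a matrix $\tilde\Sigma$ with $\|\tilde\Sigma-\Sigma\|_{\max}\le C\sqrt{\log p/n}$, with probability at least $1-1/p$.*

*(d) **Closest pair of random points.** There is a truly subquadratic algorithm that, given two independent lists of $p$ independent uniform vectors in $\{-1,1\}^n$ with $n\ge C\log p$, finds a closest pair between the lists with probability at least $1/2$.*

*The same holds if the probability in (d) is required to tend to one.*

Statement (d) involves no parameter and no signal. For fixed $\ell$, Alman, Andoni and Zhang (2024) solve that problem in time $p^{2-\Omega(\log\log\ell/\log\ell)}$. They note that this is not truly subquadratic and leave further improvement open. For worst-case inputs, a truly subquadratic algorithm would refute the strong exponential time hypothesis (Alman and Williams, 2015).

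If (d) is false, Theorems 1–3 give a sharp threshold in the sample size. Truly subquadratic QDA is then possible with $s^{1+\gamma}\log p$ samples for every $\gamma>0$, and impossible with $Cs\log p$ samples for every $C$. If (d) is true, our greedy search turns any algorithm for it into a nearly minimax classifier.

The equivalence of (a) and (c) holds in either case. A sample-optimal QDA rule can be learned with a fixed saving over $p^2$ only if the whole covariance matrix can be estimated with such a saving.

The second question concerns the *light bulb problem*. There are $p$ sequences of independent uniform signs. They are mutually independent, except that two have a fixed coordinatewise correlation $\rho_0>0$. The task is to find these two. For small $\rho_0$, the best known cost is $p^{2\omega/3+o(1)}$ (Karppa, Kaski and Kohonen, 2018; Alman, 2019).

**Theorem 4.** *Let $\nu\ge1$. Suppose that for all fixed $s$ and $M$, under Conditions 1–3, some learner uses $p^{o(1)}$ samples, has cost $p^{\nu+o(1)}$, and has excess error at most $0.1$ with probability at least $0.9$. Then, for every fixed $\rho_0>0$, the light bulb problem can be solved with probability tending to one in time $p^{\nu+o(1)}$, using sequences of length $p^{o(1)}$.*

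Thus the exponent of sparse QDA lies between that of the light bulb problem and the best known bound for it, $2\omega/3$.

## 5. Discussion

Greedy search extends from LDA to QDA, and its iterations remain linear in $p$. All the additional cost lies in finding the pairs of features whose covariance differs between the classes. At the optimal sample size, this step is truly subquadratic exactly when the random closest pair problem is.

We have not proved an unconditional lower bound on the running time. By Theorem 3, ruling out truly subquadratic QDA would do the same for random closest pairs. The equivalence preserves the existence of a saving in the exponent, but not its size.

Algorithm 2 relies on fast matrix multiplication, so its advantage is asymptotic and we make no claim about practical speed. The reduction from covariance estimation to closest pairs uses normality and Condition 1. We do not know whether it extends to features driven by strong latent factors.

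## Supplementary Materials

### S1. Preliminaries

We use three published facts.

* **(P1)** For a fixed subspace of dimension $v\le\ell$, the restrictions of $\hat\Sigma_k-\Sigma_k$ and $\hat\mu_k-\mu_k$ to it have norm at most $C\lambda\sqrt v$, with probability at least $1-p^{-10v}$. This follows from Vershynin (2018, Theorems 3.1.1 and 4.6.1).
* **(P2)** A polynomial $f$ of degree at most two in normal variables, or in independent signs, satisfies $P(|f|>u\|f\|_{L^2})\le Ce^{-cu}$ (Janson, 1997, Theorem 6.7; O'Donnell, 2014, Theorem 9.23).
* **(P3)** An $N\times N^{0.1}$ matrix and an $N^{0.1}\times N$ matrix can be multiplied in $N^2(\log N)^{O(1)}$ operations (Coppersmith, 1982).

Under Conditions 1–2, the quantities $\|\delta\|$, $\|A_k\|$, $\|A_k^{-1}\|$, $\|B\|_F$ and $\|W\|_F$ are at most $C$. So is $\|\Gamma\|_F=\|\Sigma_0D\Sigma_1\|_F$. The support $S^*$ of $B$ has at most $3s$ terms. Put $E_k=\hat A_k-A_k$ and $Z=\hat W-\hat A_0B\hat A_1$.

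**Lemma 1.** *If $\ell\ge2s$, the following hold with probability at least $1-p^{-2}$. For every index set $V$ with $|V|\le\ell$, the restrictions of $E_k$, $\hat\Sigma_k-\Sigma_k$ and $\hat\mu_k-\mu_k$ to $V$ have norm at most $C\lambda\sqrt{|V|}$. Moreover, $\|Z\|_{\max}\le C\lambda$.*

*Proof.* The blocks of $E_k$ are formed from $\hat\Sigma_k-\Sigma_k$, $\hat\delta-\delta$ and $\hat\delta\hat\delta^T-\delta\delta^T$. The first claim follows from (P1) and a union bound over coordinate subspaces.

Since $W=A_0BA_1$, we have
$$Z=E_0A_0^{-1}A_1-A_0A_1^{-1}E_1-E_0BE_1 .$$
Each entry of the first two matrices is a bilinear form of $E_k$ in two fixed vectors of bounded length. By (P1) with $v=2$ and a union bound, all these entries are at most $C\lambda$. Each entry of the third matrix is at most $C\lambda^2\sum_a|B_a|\le C\lambda^2\sqrt s\le C\lambda$. ∎

On this event, for large $C_0$,
$$\|\hat\Gamma-\Gamma\|_{\max}\le\tau/2,\qquad \#\{(i,j):|\hat\Gamma_{ij}|>\tau\}\le4\|\Gamma\|_F^2/\tau^2\le n. \tag{S.1}$$

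### S2. Proof of Theorem 1

We work on the event of Lemma 1. The constants $c,C$ in this proof do not depend on $C_0$.

Let $m_0=c_0\ell$ for a small constant $c_0$. For $|V|\le m_0$, the eigenvalues of $(\hat A_k)_{VV}$ lie in $[c,C]$. The matrix $\hat G_{SS}$ is a principal submatrix of a Kronecker product of two such matrices, with $|V|\le2|S|$. Hence
$$cI\preceq\hat G_{SS}\preceq CI\quad\text{whenever }|S|\le m_0/2. \tag{S.2}$$
We have $m_0=c_0C_0^2/\tau^2$ and $1\le s\le\tau^{-2}$. For large $C_0$, we may therefore assume $m_0\ge8$ and $3s\le m_0/4$.

**Step 1: the size of the model.** Suppose $|S|\le m_0/4$. Since $\hat W=\hat GB+Z$, (S.2) gives
$$\|\hat W_S\|\le C+C\lambda\sqrt{|S|}\le C.$$
Thus $\hat\Delta_S\le C$ and $\|\hat B_S\|_F\le C$.

The quantity $\hat\Delta_S-\frac34\tau^2|S|$ starts at zero. It increases by at least $\tau^2/4$ at every addition or deletion. By induction, $|S|\le C/\tau^2\le m_0/8$ throughout. The number of iterations is at most $C/\tau^2\le n$.

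**Step 2: the cost.** Let $V$ be the set of indices occurring in $S$. For any index set $I$ with $|I|\le m_0/2$,
$$\sum_{i\in I}\|\hat B_S^T\hat A_0e_i\|^2\le\|\hat B_S\|_F^2\,\|(\hat A_0)_{VI}\|^2\le C.$$
Since $C/\tau^2<\lfloor m_0/2\rfloor$, at most $C/\tau^2$ indices pass the first test defining $\mathcal A$. The same holds for the second test. If $|\hat\delta_i|\ge\tau$, then $|\delta_i|\ge\tau/2$, and this also occurs at most $C/\tau^2$ times. Hence $|\mathcal A|=O(n)$.

Store the columns of $\hat A_0$ and $\hat A_1$ indexed by $V$. Updating them costs $O(np)$ per iteration. Forming $\mathcal A$ costs $O(p+|S|p)=O(np)$. Evaluating (2.1) for all candidates costs $O(n^4)$. This proves (a).

**Step 3: the final residual.** Consider the last iteration. For $a\in\mathcal A\times\mathcal A$, the stopping rule and (2.1) give $\Xi_a^2\le\hat G_{aa}\tau^2\le C\tau^2$.

If $i\notin\mathcal A$, then $i\ne0$, $|\delta_i|\le2\tau$ and $\max_j|\Gamma_{ij}|\le t\tau$. So $|\hat W_{ij}|\le Ct\tau$ for every $j$. Also,
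$$|(\hat A_0\hat B\hat A_1)_{ij}|\le\|\hat B^T\hat A_0e_i\|\,\|(\hat A_1)_{Vj}\|\le C\tau .$$
The case $j\notin\mathcal A$ follows in the same way from the second test and the symmetry of $\hat W$. Therefore $\|\Xi\|_{\max}\le Ct\tau$.

**Step 4: the estimation error.** Put $H=\hat B-B$, so that $\hat GH=Z-\Xi$. The matrix $H$ is supported on $\hat S\cup S^*$, and $\Xi$ vanishes on $\hat S$. By (S.2),
$$c\|H\|_F^2\le\langle H,Z-\Xi\rangle\le C\|H\|_F\Big(\lambda\sqrt{|\hat S|+3s}+t\tau\sqrt s\Big).$$
No term can be deleted, so $\hat B_a^2\ge c\tau^2$ for all $a\in\hat S$. Hence
$$c\tau^2(|\hat S|-3s)\le\|H\|_F^2\le C(\lambda^2|\hat S|+t^2\tau^2s).$$
For large $C_0$, this gives $|\hat S|\le Ct^2s$ and then $\|H\|_F\le C\varepsilon$. This proves (b).

**Step 5: the classification error.** Let $V$ now consist of $0$ and the indices occurring in $\hat S\cup S^*$. Then $\lambda\sqrt{|V|}\le C\varepsilon$. Restricting all vectors and matrices to $V$ changes neither $Q$ nor $\hat Q$. After this restriction, put
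$$K=A_0^{1/2}BA_0^{1/2},\qquad\hat K=\hat A_0^{1/2}\tilde B\hat A_0^{1/2},\qquad\varphi(K)=\operatorname{tr}K-\log\det(I+K).$$
Then
$$\begin{aligned}\hat Q-Q={}&\{\hat x^T\tilde B\hat x-\bar x^T\tilde B\bar x\}+\{\bar x^T(\tilde B-B)\bar x-\operatorname{tr}((\tilde B-B)A_0)\}\\&-\operatorname{tr}(\tilde BE_0)+\{\varphi(\hat K)-\varphi(K)\}.\end{aligned}$$
Each of the four parts has $L^2$ norm at most $C\varepsilon$ in both classes, for the following reasons.

* In the first part, $\hat x-\bar x$ is a fixed vector of norm at most $C\varepsilon$, and $\|\tilde B\|\le C$.
* The second part has variance at most $C\|\tilde B-B\|_F^2$. Its mean is $0$ in class 0 and $-\operatorname{tr}((\tilde B-B)W)$ in class 1.
* The third part is at most $C\lambda\sum_a|\tilde B_a|\le C\lambda\sqrt{|\hat S|}$ in absolute value.
* For the fourth part, $\|\hat A_0^{1/2}-A_0^{1/2}\|\le C\|E_0\|\le C\varepsilon$, so $\|\hat K-K\|_F\le C\varepsilon$. The full matrix $I+BA_0=A_1^{-1}A_0$ is block triangular, and its $V$ block is similar to $I+K$. Hence $I+K\succeq cI$. For small $\varepsilon$, the gradient $K'(I+K')^{-1}$ of $\varphi$ has bounded Frobenius norm at every $K'$ between $K$ and $\hat K$.

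The two rules can disagree only where $|Q|\le|\hat Q-Q|$. Thus
$$R_{GS\text{-}QDA}-R_{Bayes}\le E\{\tanh(|Q|/4)\,I(|Q|\le|\hat Q-Q|)\}\le C\varepsilon .$$
Under Condition 3, the expectation is also at most $Mu^2+P(|\hat Q-Q|>u)$ for every $u>0$. Take $u=C\varepsilon\log(1/\varepsilon)$ and apply (P2). This proves (c). ∎

### S3. Proof of Theorem 2

**Correctness.** Assume (S.1). If $|\Gamma_{ij}|>t\tau$, then $|\hat\Gamma_{ij}|\ge t_1\tau$. Let $I\times J$ be the block containing $(i,j)$, and fix all signs except $\sigma_i$ and $\sigma_j'$. The average of $\sigma_i\sigma_j'\zeta_{IJ}$ over their four values is $\hat\Gamma_{ij}^{\,q}$. So each repetition flags this block with probability at least $1/4$.

If a block has no entry above $\tau$, then $\|\zeta_{IJ}\|_{L^2}\le g\tau^q$. By (P2), each repetition flags it with probability at most $p^{-10}$.

Hence, with probability at least $1-p^{-2}$, all required blocks are flagged, and at most $n$ blocks are flagged in total. The output is then a $t$-screen. Computing the flagged blocks costs $O(n^2g^2)$.

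**Cost.** By the multinomial theorem, $\hat\Gamma_{ij}^{\,q}=\langle\phi_q(u_i),\phi_q(v_j)\rangle$, where $\phi_q$ lists the weighted monomials of degree $q$. Its dimension is
$$d_q=\binom{2n+q-1}{q}\le(9n/q)^q\qquad(1\le q\le n).$$
Put $N=\lceil p/g\rceil$. After signed summation within groups, $(\zeta_{IJ})$ is the product of an $N\times d_q$ matrix and a $d_q\times N$ matrix.

For (a), take $q=\lfloor c\log p/\log\ell\rfloor$ with a small absolute constant $c$. Since $t_1\ge\sqrt t$, we have
$$t_1^{2q}\ge t^{-1}p^{c\log t/\log\ell}.$$
Also $2\le t\le\sqrt\ell$ and $\log p\le n$. If $g=0$, the direct cost $O(np^2)$ is therefore within the claimed bound.

Otherwise, $g\le\ell^{q/2}\le p^{c/2}$ and
$$d_q\le(9\ell\log\ell/c)^{c\log p/\log\ell}\le p^{1/20}\le N^{0.1}.$$
The group sums cost at most $n^Cp^{1.05}$. By (P3), the product costs $N^2(\log p)^{O(1)}\le n^Cp^{2-c\log t/\log\ell}$.

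For (b), let $q$ be the least even integer with $\ell^{q(1+\eta/2)}\ge p$. Then $\ell^q\le\ell^2p^{2/(2+\eta)}$. Write
$$\zeta_{IJ}=\Big\langle\sum_{i\in I}\sigma_i\,\phi_{q/2}(u_i)\phi_{q/2}(u_i)^T,\ \sum_{j\in J}\sigma_j'\,\phi_{q/2}(v_j)\phi_{q/2}(v_j)^T\Big\rangle .$$
Choose $\omega''>\omega$ and $\gamma\in(0,\eta/4)$ with $(1+\gamma)\omega''\le\omega'$. For large $\ell$,
$$d_{q/2}^2\le(27\ell\log\ell)^q\le\ell^{q(1+\gamma)},\qquad \ell^{q(\eta/2-\gamma)}\le t_1^q\le\ell^{q/2}.$$
If $g=0$, then $p\le n^C$ and direct computation suffices.

Otherwise $N$, $d_{q/2}^2$ and $g^2$ are all at most $P=n^Cp^{2(1+\gamma)/(2+\eta)}$. Each group sum is a product of matrices with sides at most $\sqrt P$. All group sums together cost $O(P^{1+\omega''/2})$, and forming their factors costs at most $n^CP^2$. The final product costs $O(P^{\omega''})$. Since $\omega''\ge2$, this proves (b). ∎

### S4. From a classifier to a hidden pair

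An *instance hiding $(x,y)$* consists of two lists of $N$ vectors in $\{-1,1\}^n$. The fixed vector $x$ occurs somewhere in the first list, and $y$ occurs somewhere in the second. All other vectors are independent and uniform.

**Lemma 2.** *There are absolute constants $M,C$ with the following property. Let $k\ge512$, $\rho=\sqrt{8/k}$, $p=2N+2k-2$ and $n\rho^2\ge C\log n$, with $n\ge2$. Suppose a learner of cost $T$, using $n$ samples per class, has excess error at most $0.1$ with probability at least $0.9$ under Conditions 1–3 with $s=4k$. Then an algorithm of cost $(n\log p)^C(T+p)$ locates any hidden pair satisfying $|\langle x,y\rangle|\ge8\rho n$, with probability at least $n^{-C}$.*

*Proof.* We first treat a normal version of the problem. There are $2N$ independent $N(0,I_n)$ vectors, except that one unknown pair has coordinatewise correlation $\rho$.

**Step 1: a QDA problem.** Append $k-1$ further pairs with correlation $\rho$, and permute all $p$ vectors at random. Use them as the columns of the class 1 sample. Draw the class 0 sample from $N(0,I_p)$.

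Here $\beta=0$, and $D$ has $4k$ nonzero entries with $\|D\|_F\le5$. In either class, $Q$ has an independent summand $\alpha\chi_k^2$ with $\alpha\ge\rho$. Its density is therefore at most $C/(\rho\sqrt k)\le C$. So Conditions 1–3 hold with an absolute $M$.

The Hellinger affinity of the two laws of one pair is
$$(1-\rho^2)^{1/4}(1-\rho^2/4)^{-1/2}\le(1-\rho^2)^{1/8}.$$
Thus $R_{Bayes}\le e^{-k\rho^2/8}/2<0.19$. The learned rule $h$ has expected error at most $0.9\times0.29+0.1<3/8$.

**Step 2: the rule depends on the unknown pair.** We use a hybrid argument. Choose $\kappa$ uniformly from $\{1,\dots,k\}$. Order the known pairs at random, and insert the unknown pair in place $\kappa$. Let $P_j$ be the normal law in which only the first $j$ pairs are correlated. Put
$$\gamma=E_{P_\kappa}h-E_{P_{\kappa-1}}h.$$
The $k$ pairs are exchangeable. Given $\kappa$, the unordered set of pairs and $h$, their order is therefore uniform. The sum over $\kappa$ telescopes, and $E_{P_k}h-E_{P_0}h$ is one minus twice the error of $h$. Hence $E\gamma\ge1/(4k)$. Since $\gamma\le1$,
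$$P(\gamma\ge\gamma_0)\ge\gamma_0,\qquad\gamma_0=1/(8k).$$

**Step 3: locating the pair.** We use a bisection of the kind introduced by Goldreich and Levin (1989). Let $\Lambda$ be a linear map that acts only on the first $\kappa-1$ pairs and sends $N(0,I_p)$ to $P_{\kappa-1}$. These pairs are known, so we can evaluate $g(z)=h(\Lambda z)$.

Let $g_\alpha$ be the coefficients of $g$ in the orthonormal Hermite basis. Then $\sum_\alpha g_\alpha^2\le1$. For a set $I$ of coordinates, define
$$\iota(I)=\sum_{\alpha:\,\alpha_I\ne0}2^{-|\alpha|}g_\alpha^2 .$$
If $(i,j)$ is the unknown pair, Mehler's formula gives $\gamma=\sum_{r\ge1}\rho^rg_{r(e_i+e_j)}$. By Cauchy–Schwarz,
$$\gamma^2\le\sum_{r\ge1}(4\rho^2)^r\sum_{r\ge1}4^{-r}g_{r(e_i+e_j)}^2\le\iota(I)$$
whenever $I$ contains $i$ or $j$. On the other hand, the sum of $\iota$ over disjoint sets is at most $\sum_\alpha|\alpha|2^{-|\alpha|}g_\alpha^2\le1/2$.

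We have $\iota(I)=E[g(z)\{g(z')-g(z'')\}]$, where all three vectors are standard normal. The vector $z'$ has coordinatewise correlation $1/2$ with $z$. The vector $z''$ has correlation $0$ with $z$ on $I$, and $1/2$ elsewhere. So $O(k^4\log p)$ evaluations of $g$ estimate $\iota(I)$ within $\gamma_0^2/4$, except with probability $p^{-3}$.

Bisect the set of coordinates repeatedly, keeping only sets whose estimate is at least $\gamma_0^2/2$. If all estimates are accurate, at most $128k^2$ sets survive at each level. If also $\gamma\ge\gamma_0$, both $\{i\}$ and $\{j\}$ survive to the end. Output two surviving coordinates at random. The success probability is at least $ck^{-5}\ge n^{-5}$.

**Step 4: from signs to normal vectors.** Given an instance hiding $(x,y)$, apply three operations.

1. Multiply each entry by an independent $|N(0,1)|$ variable, and scale each vector to unit length.
2. Replace each vector $v$ of the second list by $v\cos\theta+\xi\sin\theta$. Here $\theta$ is uniform on $[0,\pi]$ and $\xi$ is a uniform unit vector orthogonal to $v$, both drawn independently for each $v$.
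3. Give every vector an independent $\chi_n$ length, and apply one Haar orthogonal matrix to all vectors.

The vectors outside the hidden pair are now independent $N(0,I_n)$, and independent of the pair. The pair is orthogonally invariant. Its law is thus determined by that of its two lengths $b_1,b_2$ and its cosine $r$. The same is true in the normal version. We compare the two laws on the window
$$\mathcal W=\{|b_1-\sqrt n|,|b_2-\sqrt n|\le C'\sqrt{\log n},\ \ 0\le r\le2\rho\},$$
where $C'$ is a large absolute constant.

Before the scaling in operation 1, the inner product of the pair has mean $(2/\pi)\langle x,y\rangle$ and variance at most $n$. The mean is at least $5\rho n$ in absolute value. By Chebyshev's inequality, applied also to the two squared lengths, the resulting cosine $r_0$ satisfies $|r_0|\ge2\rho$ with probability at least $1/2$.

For fixed $\xi$, the cosine after operation 2 is a 1-Lipschitz function of $\theta$ that runs from $r_0$ to $-r_0$. The law of $r$ therefore dominates $1/(2\pi)$ times Lebesgue measure on $[0,2\rho]$. The $\chi_n$ density is at least $n^{-C}$ on the stated range. So our law of $(b_1,b_2,r)$ dominates $n^{-C}$ times Lebesgue measure on $\mathcal W$.

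In the normal version, both lengths are $\chi_n$. Given $b_1$, the variables
$$b_2r\sim N(\rho b_1,1-\rho^2),\qquad b_2\sqrt{1-r^2}\sim\sqrt{1-\rho^2}\,\chi_{n-1}$$
are independent and have bounded densities. The Jacobian is $b_2/\sqrt{1-r^2}$, so the density of $(b_1,b_2,r)$ is at most $C\sqrt n$ on $\mathcal W$. Since $n\rho^2\ge C\log n$, normal tail bounds give $\mathcal W$ probability at least $1-n^{-6}$.

Hence the law of our instance dominates $n^{-C}$ times the normal version restricted to $\mathcal W$. Steps 1–3 succeed on it with probability at least $n^{-C}(n^{-5}-n^{-6})$. ∎

### S5. Proof of Theorem 3

We introduce one more statement.

> **(F)** There are a constant $C_1$ and an algorithm of cost at most $Cn^CN^{2-c}$ with the following property. If $N$ is large, $C_1\log N\le n\le N^{1/C_1}$ and $|\langle x,y\rangle|\ge C_1\sqrt{n\log N}$, it locates the hidden pair $(x,y)$ with probability at least $n^{-C_1}$.

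We prove (d) ⇒ (F) ⇒ (d) and (F) ⇒ (c) ⇒ (b) ⇒ (a) ⇒ (F).

**Lemma 3.** *Let $N$ be large and $4\log N\le n\le N^{1/3}$. Let $X$ be a sum of $n$ independent signs, and let $a_N$ be its largest possible value with $N^2P(X\ge a_N)\ge n$. Then*
$$a_N\ge\tfrac12\sqrt{n\log N},\qquad N^2P(X\ge a_N)\le n(n+1).$$
*The largest inner product between two random lists of length $N$ lies in $[a_N,3\sqrt{n\log N}]$ with probability at least $1-2/n$.*

*Proof.* The entropy bound for binomial coefficients gives $P(X=a)\ge e^{-a^2/n}/(n+1)$ for each possible value $a$. Taking $a\in[\sqrt{n\log N}-2,\sqrt{n\log N}]$ proves the first bound.

Since $N^22^{-n}<n$, we have $a_N<n$. Then $P(X=a_N)\le nP(X=a_N+2)$, and the maximality of $a_N$ gives the second bound.

The $N^2$ inner products are pairwise independent. By Chebyshev's inequality, they all fall below $a_N$ with probability at most $1/n$. By Hoeffding's inequality, one of them exceeds $3\sqrt{n\log N}$ with probability at most $N^{-5/2}$. ∎

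**(d) ⇒ (F).** A closest pair is one with the largest inner product. Symmetrize the algorithm in (d) by shuffling each list and applying a common random signed permutation of the $n$ coordinates. The probability that it outputs a given hidden pair then depends only on their inner product $a$. Call this probability $\pi(a)$. By Lemma 3,
$$\frac14\le\sum_{a_N\le a\le3\sqrt{n\log N}}N^2P(X=a)\,\pi(a).$$
So $\pi(a^*)\ge1/\{4n(n+1)\}$ for some possible value $a^*\in[0,3\sqrt{n\log N}]$.

Now let $|\langle x,y\rangle|\ge3\sqrt{n\log N}$. Choose $j$ uniformly from $\{0,\dots,n\}$. Negate the first $j$ coordinates of every vector in the second list, and run the algorithm. The other vectors remain uniform. As $j$ increases, the hidden inner product moves in steps of $\pm2$ from $\langle x,y\rangle$ to $-\langle x,y\rangle$, so it visits $a^*$. The success probability is at least $\pi(a^*)/(n+1)$.

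**A repeated search.** The next two implications share a construction. In both we may assume $n\le p^{c'}$ for a constant $c'$ as small as we wish, because otherwise exhaustive computation costs at most $n^C$.

Let $N=\lfloor p^\gamma\rfloor$ for a constant $\gamma\in(0,1/3]$, and let $m=\lceil n^{C_1+1}\rceil$. Make $\lceil2m(p/N)^2\rceil$ independent trials. Each trial draws two disjoint random sets of $N$ vectors, runs the algorithm of (F) on them, and records its output. When the input has two lists, one set is drawn from each. The total cost is at most $n^Cp^2N^{-c}$, which is truly subquadratic.

Fix a pair $(i,j)$. Except with probability $e^{-m/4}$, at least $m$ trials put $i$ in the first set and $j$ in the second. Call the other vectors of the first $m$ such trials the *companions*. Their indices are all distinct, except with probability $C(mN)^2/p$.

Suppose that the pair has inner product at least $C_1\sqrt{n\log N}$ in absolute value. Suppose also that distinct companions are independent, uniform and independent of the pair. Given the pair and distinct indices, the $m$ runs are then independent, and they all fail with probability at most $e^{-n}$. Under these suppositions, for $C\log p\le n\le p^{c'}$,
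$$P\{(i,j)\text{ is not recorded}\}\le p^{-1/4}. \tag{S.3}$$

**(F) ⇒ (d).** Take $\gamma\le1/(4C_1^2)$, so that $C_1\sqrt{n\log N}\le a_p$ by Lemma 3. Run the repeated search, and return the recorded pair with the largest inner product.

Conditionally on any one pair, all other vectors are independent and uniform. By (S.3) and Lemma 3, the expected number of unrecorded pairs with inner product at least $a_p$ is at most $n(n+1)p^{-1/4}$. This tends to zero. The largest inner product is at least $a_p$ with probability at least $1-2/n$. Hence the output is a closest pair with probability tending to one.

**(F) ⇒ (c).** Take differences of disjoint pairs of observations and divide by $\sqrt2$. This gives independent $N(0,\Sigma)$ samples. Split them into 40 batches of size $n'=\lfloor n/80\rfloor$.

In each batch, replace every feature by its vector of signs. Run the repeated search with $\gamma=1/3$ and with $n'$ in place of $n$. Let $\tilde\Sigma$ equal the sample covariance on the diagonal and on the recorded pairs, and zero elsewhere.

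By (P1), all sample covariances are within $C\lambda$ of their targets with probability at least $1-p^{-2}$. It therefore suffices to show that, for a large constant $C_2$, a batch misses a given off-diagonal pair with $|\Sigma_{ij}|\ge C_2\lambda$ with probability at most $p^{-1/10}$. All batches then miss it with probability at most $p^{-4}$, and a union bound finishes the proof.

The signs of features $i$ and $j$ have correlation $(2/\pi)\arcsin(\Sigma_{ij}/\sqrt{\Sigma_{ii}\Sigma_{jj}})$. By Hoeffding's inequality, their inner product is at least $C_1\sqrt{n'\log N}$ in absolute value, except with probability $1/p$.

The companions are not independent, but they are close to it. Their index set $U$ is chosen independently of the data. Let $\Sigma'$ be the covariance of the features in $U\cup\{i,j\}$. Obtain $\Sigma^\circ$ from it by setting all off-diagonal entries to zero, except $(i,j)$ and $(j,i)$. Under $\Sigma^\circ$, the companions have the law required for (S.3).

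Both matrices have eigenvalues in $[1/M,M]$. The Kullback–Leibler divergence between the two laws of the batch on these features is thus at most $Cn\|\Sigma'-\Sigma^\circ\|_F^2$. A given feature lies in $U$ with probability at most $2mN/(p-2)$. Two given features both lie in $U$ with at most the square of that probability. Every row of $\Sigma$ has squared norm at most $M^2$. Therefore
$$E\|\Sigma'-\Sigma^\circ\|_F^2\le C(mN)^2/p .$$
By the inequalities of Pinsker and Jensen, the expected total variation distance is at most $C\sqrt n\,m\,p^{-1/6}\le p^{-1/8}$. The probability of a miss is at most $p^{-1}+p^{-1/4}+p^{-1/8}\le p^{-1/10}$.

**(c) ⇒ (b).** Apply (c) to both classes. Compute $\hat\Gamma_{ij}$ for every listed entry, and let $L$ consist of the rows containing a computed entry with $|\hat\Gamma_{ij}|>\tau$.

An unlisted entry has $|\Gamma_{ij}|\le2C\lambda\le2\tau$ if $C_0$ is large. By (S.1), a listed entry outside the rows in $L$ also has $|\Gamma_{ij}|\le2\tau$, and $|L|\le n$. So $L$ is a 2-screen, and Theorem 1 gives (b).

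**(b) ⇒ (a).** Increase the constant in the sample size until $C\varepsilon\le0.1$.

**(a) ⇒ (F).** Take $M$ from Lemma 2. Let $C_a$ be the sample size constant in (a), enlarged if necessary. Put
$$k=\Big\lfloor\frac{n}{4C_a\log(4N)}\Big\rfloor .$$
For large $C_1$ and $C_1\log N\le n\le N^{1/C_1}$, we have $k\ge512$ and $p=2N+2k-2\le4N$. Moreover,
$$n\ge C_a(4k)\log p,\qquad n\rho^2=8n/k\ge32C_a\log n,\qquad 8\rho n\le C_1\sqrt{n\log N}.$$
Lemma 2 now gives (F). ∎

### S6. Proof of Theorem 4

Fix $k\ge512$ such that $8\sqrt{8/k}\le\rho_0/2$. Let $n=p^{o(1)}$ be the sample size of the learner for $s=4k$, in the dimension required by Lemma 2. Extra samples can be ignored, so we may assume $n\ge(\log p)^2$. We may also assume that $p$ is even, by adding one independent sequence.

Split the sequences at random into two equal lists, and take $n$ fresh coordinates. With probability at least $1/4$, the correlated sequences fall in different lists and have inner product at least $\rho_0n/2$. Lemma 2 then finds them with probability at least $n^{-C}$, at cost $p^{\nu+o(1)}$.

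Repeat this $\lceil n^{C+1}\rceil$ times with fresh coordinates. Return the candidate with the largest inner product on $n$ further coordinates. The true pair is among the candidates with probability tending to one. By Hoeffding's inequality, it is then the one returned with probability tending to one. ∎
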